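# Learning Asymmetry in Causal and Anticausal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing results on error asymmetry compare ideal predictors and find that an effect is predicted more accurately from its cause than conversely. They leave open which direction is easier to learn, and whether an anticausal predictor should be fitted directly or obtained from a causal model. We settle both questions for additive noise models with a bi-Lipschitz mechanism by determining the exact minimax exponents in every dimension $d$ and for every Sobolev smoothness $\beta>0$ of the noise density. The causal rate is $n^{-2/(d+2)}$, whereas the anticausal rate is faster than $n^{-1/2}$ in all dimensions. Learning is polynomially easier in anticausal direction unless $d=1$ and $\beta\le1/4$. For all $d$ and $\beta$, the optimal rate is attained by first fitting the mechanism, and it is polynomially faster than any rate that reverse regression can guarantee.

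## 1 Introduction

Blöbaum, Washio and Shimizu [1] showed that the causal direction affects the error of a regression. For small additive noise, equally scaled variables and a mechanism that is independent of the cause, the true function predicts the effect at least as well as its inverse predicts the cause. A later paper extended this to conditional expectations [2]. The authors of [1] also recommend that causes be predicted by fitting the causal model and inverting it, and not by regressing the cause on the effect. That recommendation belongs to a debate in calibration which goes back to [3].

These asymmetry theorems concern predictors that are already known. A predictor learned from $n$ observations has an additional error, and only this part depends on the method of fitting. We determine its order for the causal problem, for the anticausal problem, and for the anticausal problem treated as an ordinary regression.

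The result is Theorem 1. In almost all cases the asymmetry of the learning error is opposite to that of the irreducible error. Estimating the mechanism suffers from the curse of dimensionality, but the exponent for the best anticausal predictor stays above $1/2$. Nevertheless, a slowly converging estimate of the mechanism always improves the anticausal rate by a power of $n$. The causal direction is therefore useful in plain supervised learning, without unlabeled data or a change of distribution.

## 2 Background and Problem Setting

This section fixes the model and the three risks that we compare.

### 2.1 Causal structure and notation

The cause $C$ takes values in $\Omega=[0,1]^d$ and the effect $E$ in $\mathbb R^d$. Their densities are $p_C$ and $p_E$. We observe $n$ independent copies of $(C,E)$. For vectors, $|x|$ is the maximum norm and $\|x\|$ the Euclidean norm. We write $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, $\mathsf I$ for mutual information and $\mathrm{Ham}$ for Hamming distance.

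All estimates are for large $n$. The symbols $O(\cdot)$ and $\asymp$ hide constants, while $\lesssim$ also hides a power of $\log n$. "With high probability" means with probability $1-O(1/n)$, uniformly over the model.

### 2.2 Problem setting

The best predictors under squared loss are $\phi(c)=\mathbb E[E\mid C=c]$ and $r(y)=\mathbb E[C\mid E=y]$. In general $r\ne\phi^{-1}$ [1]. We measure the excess errors

$$\int\|\widehat\phi-\phi\|^2p_C\qquad\text{and}\qquad\int_{\{p_E\ge1/\Lambda\}}\|\widehat r-r\|^2p_E ,$$

where $\Lambda$ is a large constant. As is customary in nonparametric regression [4], regions where the predictor variable has very low density are left out.

**Example (Sensor calibration).** A sensor reads $E=\phi(C)+N$, and we want to recover $C$. If $\phi$ were known, a calibration sample would reveal the noise values $N_j$. All $n^2$ pairs $(C_i,\phi(C_i)+N_j)$ would then have the law of $(C,E)$.

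**Error analysis.** Each Fourier coefficient of $E$ is a product $f_kg_k$ of coefficients of $\phi(C)$ and $N$. A direct average estimates it with variance about $1/n$. The recombined pairs give variance at most $(|f_k|^2+|g_k|^2)/n+n^{-2}$, and the first term is summable over $k$. The question is how much of this gain survives when $\phi$ is known only roughly.

### 2.3 Assumptions

**Additive noise model.** Fix $d\ge1$, $\beta>0$ and $\Lambda$. Let $\mathcal P$ be the set of additive noise models [5]

$$E=\phi(C)+N,\qquad N\perp\!\!\!\perp C, \tag{1}$$

with the following properties.

1. $1/\Lambda\le p_C\le\Lambda$ on $\Omega$.
2. $\phi$ belongs to the set $\Phi$ of $C^1$ maps $\Omega\to[-\Lambda,\Lambda]^d$ with $|c-c'|/\Lambda\le|\phi(c)-\phi(c')|\le\Lambda|c-c'|$.
3. $N$ has mean zero and a density $g$ with $g(u)\le\Lambda e^{-|u|/\Lambda}$ and Sobolev norm $\|g\|_{H^\beta}\le\Lambda$.

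The second condition is a quantitative form of the diffeomorphism assumption in [1]. All of $p_C$, $\phi$ and $g$ are unknown. We denote the minimax expected excess errors over $\mathcal P$ by $\mathcal R_{E|C}$ and $\mathcal R_{C|E}$.

**Reverse regression model.** Reverse regression treats the data as $C=r(E)+\text{error}$ and makes no use of (1). Let $\mathcal P^{\rm rev}$ consist of all laws on $\Omega\times\mathbb R^d$ that have the same $p_E$ and the same $r$ as some member of $\mathcal P$. Its minimax risk $\mathcal R^{\rm rev}_{C|E}$ is the best guarantee obtainable from complete knowledge of the possible designs and regression functions and of the range of the response.

**Independence of mechanism and cause.** Our upper bounds do not use the postulate $\int\phi'p_C=\int\phi'$ of [1]. In all our lower bounds, either $p_C$ or the derivative of $\phi$ is constant. Imposing the postulate therefore changes none of the results.

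## 3 Analysis of Regression Problems

Sections 3.1 to 3.3 construct estimators. Sections 3.4 and 3.5 show that they cannot be improved, and Section 3.6 states the resulting theorem.

### 3.1 Expected excess error

Let $T=\log^2n$. We work on the torus $\mathbb T=\mathbb R^d/T\mathbb Z^d$ with its uniform probability measure and characters $e_k(x)=e^{2\pi i k\cdot x/T}$. On $\mathbb T$, the variables $N$ and $\phi_0(C)$, for any $\phi_0\in\Phi$, have densities $\lesssim1$.

Put $g_k=\mathbb Ee_k(N)$ and $\mathcal K=\{k\in\mathbb Z^d:|k|\le n^{1/\beta}\}$. Cutting $g$ off smoothly between $|u|=T/8$ and $|u|=T/4$ gives a function whose periodic Sobolev norm is $\lesssim1$. The periodized remainder is smaller than every power of $1/n$. Hence

$$\sum_{k\in\mathcal K}(1+|k|)^{2\beta}|g_k|^2\lesssim1,\qquad\sum_{k\notin\mathcal K}|g_k|^2\lesssim n^{-2}. \tag{2}$$

Let $w$ be one of the functions $1,c_1,\dots,c_d$, and define

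$$\vartheta_k=\mathbb E[w(C)e_k(E)]=f_kg_k,\qquad f_k=\mathbb E[w(C)e_k(\phi(C))].$$

Parseval's identity gives $\sum|f_k|^2\lesssim1$. By the Cauchy–Schwarz inequality, for $K\ge1$,

$$\sum_{k\in\mathcal K,\ |k|>K}|\vartheta_k|\lesssim K^{-\beta}. \tag{3}$$

The $\vartheta_k$ are the Fourier coefficients of the periodizations of $p_E$ and $r_jp_E$. The set $\{p_E\ge1/\Lambda\}$ lies in a fixed ball, on which periodization has a negligible effect.

Given estimates $\widehat\vartheta_k$ for $k\in\mathcal K$, let $\widehat p$ and $\widehat a_j$ be the real parts of the corresponding Fourier sums. Let $\widehat r_j$ be $\widehat a_j/\max(\widehat p,1/\Lambda)$, truncated to $[0,1]$. Where $p_E\ge1/\Lambda$,

$$|\widehat r_j-r_j|\le\Lambda\big(|\widehat a_j-r_jp_E|+|\widehat p-p_E|\big).$$

The excess error is thus $\lesssim n^{-1}+\max_w\sum_{k\in\mathcal K}|\widehat\vartheta_k-\vartheta_k|^2$. It is also at most $d$, so a bound with high probability suffices.

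### 3.2 Reverse regression

Put $\tau=n^{-1/2}\log n$. By Hoeffding's inequality, with high probability every $\vartheta_k$, $k\in\mathcal K$, lies in the disc of radius $\tau$ around its empirical mean. Given a *guess* $\pi_k$, let $\widehat\vartheta_k$ be the point of this disc closest to $\pi_k$. Then

$$|\widehat\vartheta_k-\vartheta_k|\le\min\{2\tau,\ |\pi_k-\vartheta_k|\}. \tag{4}$$

The guess $\pi_k=0$ is soft thresholding. It satisfies $|\widehat\vartheta_k|\le|\vartheta_k|$ and, by (3),

$$\sum_{k\in\mathcal K,\ |k|>K}|\widehat\vartheta_k-\vartheta_k|^2\lesssim K^{-\beta}n^{-1/2}. \tag{5}$$

The other frequencies contribute $\lesssim K^d/n$. The $\vartheta_k$ depend only on $p_E$ and $r$, so the argument applies to $\mathcal P^{\rm rev}$. Taking $K=n^{1/(2(d+\beta))}$ gives

$$\mathcal R^{\rm rev}_{C|E}\lesssim n^{-\frac12-\frac{\beta}{2(d+\beta)}}. \tag{6}$$

### 3.3 Inverse regression

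We now use half of the sample to fit a mechanism $\widetilde\phi\in\Phi$. The other half is used to estimate the $\vartheta_k$, after which Section 3.1 inverts the model by Bayes' rule. Conditionally on the first half, write

$$Z=\widetilde\phi(C),\qquad\delta=\phi(C)-Z,\qquad W=E-Z=N+\delta,\qquad u_k=\mathbb Ee_k(\delta).$$

The dependence between the residual $W$ and the cause is measured by

$$\mathcal D=\sum_k|g_k|^2(1-|u_k|^2).$$

**Lemma 1.** *(a) There are an estimator $\widetilde\phi\in\Phi$ and a known $\varepsilon\lesssim n^{-1/(d+2)}$ such that $\sup|\widetilde\phi-\phi|\le\varepsilon$ with high probability.*

*(b) If $\beta\le1$, there is an estimator $\widetilde\phi\in\Phi$ with $\mathcal D\lesssim n^{-2\beta/(d+2\beta)}$ with high probability.*

**Proof.** (a) Average the effects over a partition of $\Omega$ into cubes of side $\asymp n^{-1/(d+2)}$. With high probability each cube contains $\asymp n^{2/(d+2)}$ points. Bernstein's inequality and the Lipschitz bound give a uniform error $\lesssim n^{-1/(d+2)}$. Take an element of $\Phi$ whose uniform distance from this estimate is within $1/n$ of the infimum.

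(b) Let $K=\lceil n^{1/(d+2\beta)}\rceil$, and let $\bar g$ be the density of $N$ on $\mathbb T$. The class $\Phi$ has a uniform $1/K$-net $\Phi_0\subset\Phi$ with $\log|\Phi_0|=O(K^d)$ [6].

The de la Vallée Poussin mean of $\bar g$ of order $K$ has sup norm $\lesssim1$, and by (2) its $L^2$ error is $\lesssim K^{-\beta}$. Rounding its coefficients shows that there is a fixed set $\mathcal G$ of real trigonometric polynomials with sup norms $\lesssim1$ and $\log|\mathcal G|\lesssim K^d$ that approximates every admissible $\bar g$ to this accuracy.

Let $(\widetilde h,\widetilde\phi)$ minimize the empirical mean of $\|h\|_2^2-2h(E-\phi_0(C))$ over $(h,\phi_0)\in\mathcal G\times\Phi_0$. Subtract from this contrast its value at $(\bar g,\phi)$. The difference has absolute value $\lesssim1$ and mean

$$\Delta(h,\phi_0)=\mathbb E\,\|h(\cdot-\phi_0(C))-\bar g(\cdot-\phi(C))\|_2^2 .$$

Its variance is at most $4\|\bar g\|_\infty\Delta(h,\phi_0)$. Bernstein's inequality and a union bound give, with high probability,

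$$\Delta(\widetilde h,\widetilde\phi)\lesssim\min\Delta+K^d/n\lesssim K^{-2\beta}.$$

Here we used that a translation by at most $1/K$ changes $\bar g$ by $\lesssim K^{-\beta}$ in $L^2$, by (2) and $\beta\le1$. Finally, Parseval's identity gives $\Delta(\widetilde h,\widetilde\phi)=\sum_k\mathbb E|\widetilde h_k-g_ke_k(\delta)|^2\ge\mathcal D$. ∎

Part (a) shows that $\mathcal R_{E|C}\lesssim n^{-2/(d+2)}$. We may assume $\varepsilon\ge n^{-1/(d+2)}$. The next lemma says that an entire cube of $\varepsilon^{-d}$ frequencies can be estimated at the price of one. This holds even at frequencies much larger than $1/\varepsilon$, where the fitted mechanism does not determine the phase.

**Lemma 2.** *Suppose $\sup|\widetilde\phi-\phi|\le\varepsilon$, with $\varepsilon$ as above. Partition $\mathcal K$ into sets $Q$ of diameter at most $1/\varepsilon$. There are estimates such that, with high probability, $\sum_{k\in Q}|\widehat\vartheta_k-\vartheta_k|^2\lesssim1/n$ for every $Q$.*

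**Proof.** For $k,l\in Q$ put

$$\Theta_{kl}=\mathbb E[w(C)e_k(Z)e_l(W)]=g_l\,\mathbb E[w(C)e_k(Z)e_l(\delta)].$$

The diagonal of $\Theta$ consists of the $\vartheta_k$. Fix $l_0\in Q$ and write $e_l(\delta)=e_{l_0}(\delta)e_{l-l_0}(\delta)$. The exponent in the last factor has modulus at most $1$. Its Taylor expansion of degree $\lceil\log n\rceil$ is a polynomial in $l$, with error smaller than every power of $1/n$. Since $|Q|\le n$, there is a matrix $\Theta^\circ$ of rank at most $R=(\lceil\log n\rceil+1)^d$ with $\|\Theta-\Theta^\circ\|_{\rm op}\le1/n$.

For every $A\subset Q$ of size $s\ge1$, fix a $1/4$-net of the unit sphere of $\mathbb C^A$ with at most $9^{2s}$ points. For $x,y$ in the net, let

$$V=\operatorname{Re}\Big[w(C)\sum_{k\in A}x_ke_k(Z)\sum_{l\in A}y_le_l(W)\Big].$$

Then $\mathbb EV=\operatorname{Re}x^\top\Theta y$. Also $\mathbb EV^2\lesssim1$, because $(Z,W)$ has a joint density $\lesssim1$ on $\mathbb T^2$.

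Truncate $V$ at $\pm\sqrt{n/s}$ and call the empirical mean of the result $\bar V$. The truncation bias is at most $\mathbb EV^2\sqrt{s/n}$. By Bernstein's inequality, the stochastic error is $\lesssim\sqrt{s/n}$ outside an event of probability $2e^{-s\log^2n}$. For each $s$ there are at most $|\mathcal K|^s9^{4s}$ triples $(A,x,y)$, counting all $Q$. So, with high probability and for a known $b_n\lesssim1$,

$$|\bar V-\operatorname{Re}x^\top\Theta^\circ y|<b_n\sqrt{s/n}\qquad\text{for all }(A,x,y).$$

Let $\widehat\Theta$ be any matrix of rank at most $R$ that satisfies these inequalities in place of $\Theta^\circ$, and put $\widehat\vartheta_k=\widehat\Theta_{kk}$. It can be chosen from a countable dense set. If none exists, take zero.

The matrix $\Delta=\widehat\Theta-\Theta^\circ$ has rank at most $2R$. By the net property, its $A\times A$ submatrix has operator norm at most $4b_n\sqrt{s/n}$. The sum of the absolute diagonal entries of a matrix is at most its nuclear norm, so

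$$\sum_{k\in A}|\Delta_{kk}|\le8Rb_n\sqrt{s/n}.$$

Thus the $s$-th largest of the $|\Delta_{kk}|$ is at most $8Rb_n/\sqrt{sn}$. Squaring and summing over $s\le n$ proves the lemma. ∎

Define

$$\kappa_1=\frac1{d+2\beta},\qquad\kappa_2=\frac{3d+2}{2(d+2)(d+\beta)},\qquad\kappa=\max(\kappa_1,\kappa_2).$$

Use Lemma 2 for $|k|\le K$ and (5) for the remaining frequencies. The risk is $\lesssim(1+K\varepsilon)^d/n+K^{-\beta}n^{-1/2}$. Since $(d+\beta)\kappa_2=\frac12+\frac d{d+2}$, the choice $K=n^{\kappa_2}$ gives

$$\mathcal R_{C|E}\lesssim n^{-1}+n^{-1/2-\beta\kappa_2}. \tag{7}$$

For very rough noise a second estimator is better. It rests on the following inequality, which does not require $\delta$ to be small.

**Lemma 3.** *Let $\widetilde\phi\in\Phi$ be arbitrary and put $\xi_k=\mathbb E[w(C)e_k(Z)(e_k(\delta)-u_k)]$. Then*

$$\sum_{k\in\mathcal K}\frac{|\xi_k|^2}{1-|u_k|^2}\lesssim1 .$$

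*Terms with $|u_k|=1$ have $\xi_k=0$ and are omitted.*

**Proof.** Let $U$ be uniform on $\{|x|\le Tn^{-1/\beta}/(8d)\}$, so that $\mathbb Ee_k(U)\ge1/2$ on $\mathcal K$. Let $\delta_1,\delta_2,\dots$ be copies of $\delta$. Take all these variables independent of each other and of $C$.

Consider the random walk $S_j=U+\delta_1+\dots+\delta_j$ on $\mathbb T$, with densities $\sigma_j$. Its entropy increments are

$$\Delta_j=\mathrm{Ent}(S_{j+1})-\mathrm{Ent}(S_j)=\mathbb E\,\mathrm{KL}\big(\sigma_j(\cdot-\delta)\,\big\|\,\sigma_{j+1}\big).$$

Since $\mathrm{Ent}(S_j)\le0$ and $\mathrm{Ent}(S_0)\ge-O(\log n)$, we have $\sum_j\Delta_j=O(\log n)$.

For $v=\sum_{k\in\mathcal K}v_ke_k$ with $\|v\|_2=1$,

$$\sum_kv_k\,\mathbb Ee_k(U)\,u_k^j\,\xi_k=\mathbb E\Big[w(C)\int v(Z+x)\big(\sigma_j(x-\delta)-\sigma_{j+1}(x)\big)dx\Big].$$

Factor the difference of densities into the difference and the sum of their square roots. By the Cauchy–Schwarz inequality and $\mathsf H^2\le\mathrm{KL}$, the squared modulus of the right side is at most

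$$2\Delta_j\big(\mathbb E|v(\phi(C)+S_j)|^2+\mathbb E|v(Z+S_{j+1})|^2\big)\lesssim\Delta_j ,$$

uniformly in $j$. Maximizing over $v$ gives $\sum_k|u_k|^{2j}|\xi_k|^2\lesssim\Delta_j$. Now sum over $j\ge0$. ∎

Put $\widetilde f_k=\mathbb E[w(C)e_k(Z)]$ and $h_k=\mathbb Ee_k(W)=g_ku_k$. Both sequences have $\ell^2$ norm $\lesssim1$, and $\vartheta_k=\widetilde f_kh_k+g_k\xi_k$.

As the guess $\pi_k$ in (4), take the product of the soft-thresholded empirical versions of $\widetilde f_k$ and $h_k$. With high probability, $|\pi_k-\widetilde f_kh_k|\le2\tau(|\widetilde f_k|+|h_k|)$ on $\mathcal K$. Since $\min(2\tau,x+y)^2\le2x^2+4\tau y$ for $x,y\ge0$, Lemma 3 and the Cauchy–Schwarz inequality give

$$\sum_{k\in\mathcal K}|\widehat\vartheta_k-\vartheta_k|^2\lesssim\frac1n+\frac1{\sqrt n}\sum_{k\in\mathcal K}|g_k\xi_k|\lesssim\frac1n+\sqrt{\frac{\mathcal D}n}. \tag{8}$$

For $\beta\le1$, Lemma 1(b) makes this $\lesssim n^{-1/2-\beta\kappa_1}$. The inequality $\kappa_1>\kappa_2$ is equivalent to $\beta<(2-d)/4$, so the restriction $\beta\le1$ costs nothing. Together with (7),

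$$\mathcal R_{C|E}\lesssim n^{-\min\{1,\ 1/2+\beta\kappa\}}. \tag{9}$$

### 3.4 Limits of causal and reverse regression

We first construct the noise for all lower bounds. In this section and the next, $C^{(1)}$ denotes the first coordinate of $C$.

**Smooth noise.** Let $U$ have a fixed smooth even density that is supported in $[-8,8]^d$ and equals a constant $\gamma>0$ on $[-7,7]^d$. For a fixed integer $L'\ge1$, let $V_1,\dots,V_{L'}$ be independent. Their common density is even, supported in $[-1/L',1/L']^d$, and has a smooth square root. Let $g_0$ be the density of $U+\sum V_i$.

Then $g_0=\gamma$ on $[-6,6]^d$, and the derivatives of $g_0$ are bounded independently of $L'$. Translating the law of $V_i$, and hence $g_0$, by $x$ changes it by $O(|x|^2)$ in $\mathsf H^2$.

Fix a smooth vector field $\psi$ supported in $[1/4,3/4]^d$, with Lipschitz constant at most $1/4$, such that $\mathrm{id}+\psi$ does not preserve volume.

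We use Assouad's lemma in the following form [7, Theorem 2.12]. If $\omega$ is uniform on $\{0,1\}^M$, and changing one bit changes the law of the sample by at most $1$ in $\mathsf H^2$, then every estimator has $\mathbb E\,\mathrm{Ham}(\widehat\omega,\omega)\ge cM$ for an absolute $c>0$.

Take $g=g_0$, a uniform cause and $\phi(c)=c+t\sum_z\omega_z\psi(c/t-z)$, with one bit per grid cube of side $t$. One bit changes the law of the sample by $O(nt^{d+2})$ in $\mathsf H^2$. With a suitable $t\asymp n^{-1/(d+2)}$ we obtain the classical bound

$$\mathcal R_{E|C}\ge c\,n^{-2/(d+2)}. \tag{10}$$

Next take $g=g_0$ and $\phi=\mathrm{id}$, so that $r=\mathbb EC$ on $\Omega$. The cause densities $1$ and $1+n^{-1/2}(c_1-\frac12)$ have $\chi^2$ distance $1/(12n)$, and their means differ by $n^{-1/2}/12$. The two-point method gives

$$\mathcal R_{C|E}\ge c/n. \tag{11}$$

**Oscillating noise.** Let $t$ be of the order of a negative power of $n$. Let $\varepsilon$ now denote a period such that $1/\varepsilon$ and $m=\varepsilon/t$ are integers. Let $b$ be a smooth even probability density supported in $[-1/4,1/4]^d$, with Fourier transform $\widehat b$. Put

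$$\rho(x)=a\sum_{k\ne0}\zeta_k\,\widehat b(k/m)\,e^{2\pi ik\cdot x/\varepsilon},\qquad a=t^\beta m^{-d/2},\qquad\zeta_k=\zeta_{-k}\in\{\pm1\}.$$

The $H^\beta$ norm of $\rho$ on the unit torus is bounded in terms of $d$ and $\beta$. Its gradient is bounded by a power of $n$. Hoeffding's inequality for random signs on a polynomially fine grid therefore shows that some choice of signs has $\|\rho\|_\infty=O(t^\beta\sqrt{\log n})=o(1)$. Fix that choice.

Let $\chi=\mathbf 1_{[-5/2,5/2]^d}*b$. It equals $1$ on $[-2,2]^d$, vanishes outside $[-3,3]^d$, and satisfies $\int\chi\rho=0$. Thus

$$g=g_0+\gamma\chi\rho$$

is an admissible noise density once $\Lambda\ge\Lambda_0(d,\beta)$.

For an $\varepsilon$-periodic function $F$, write $(\rho\circledast F)(y)=\int_\Omega\rho(y-x)F(x)\,dx$. Norms of periodic functions are taken in $L^2(\Omega)$. By Parseval's identity, $\|\rho\circledast F\|\le a\|F\|$. If $F$ has mean zero, then $\|\rho\circledast F\|=a\|t^{-d}b(\cdot/t)*F\|$.

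Let $D\ne0$ be smooth, supported in $[1/4,3/4]^d$ and of integral zero. For $z\in\{0,\dots,m-1\}^d$, let $D_z$ be the $\varepsilon$-periodic extension of $D(\cdot/t-z)$. The smoothed $D_z$ have disjoint supports up to null sets, so

$$\Big\|\rho\circledast\sum_z\alpha_zD_z\Big\|^2=a^2m^{-d}\,\|b*D\|_2^2\sum_z\alpha_z^2 . \tag{12}$$

Here $b*D\ne0$, since both Fourier transforms are nonzero entire functions.

**Lemma 4.** *Consider a random model in $\mathcal P$ with this noise, $\mathbb EC^{(1)}=1/2$ and $|\phi(c)-c|\le1$. Let $F$ be the density of the signed measure $\mathbb E[(C^{(1)}-\frac12)\mathbf 1\{\phi(C)\bmod\varepsilon\in\cdot\}]$ relative to the uniform law on one period. Let the model depend on a uniform $\omega\in\{0,1\}^M$, where $M\asymp m^d$, and possibly on further randomness. Suppose that $F=O(1)$ and that there are deterministic functions $F_\omega$ with*

$$\mathbb E\|F-F_\omega\|^2=o(1),\qquad F_\omega-F_{\omega'}=\sum_z\alpha_zD_z,\qquad\sum_z\alpha_z^2\ge c\,\mathrm{Ham}(\omega,\omega').$$

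*If every estimator of $\omega$ has expected Hamming error at least $cM$, then every estimator of $r$ from the same data has average excess error at least $c'a^2$.*

**Proof.** For $y\in\Omega$ we have $g(y-\phi(C))=\gamma(1+\rho(y-\phi(C)))$. Hence, uniformly on $\Omega$,

$$p_E=\gamma(1+o(1))\ge1/\Lambda,\qquad r_1-\tfrac12=(1+o(1))\,\rho\circledast F.$$

With $r_\omega=\frac12+\rho\circledast F_\omega$, this gives $\mathbb E\|r_1-r_\omega\|^2=o(a^2)$. Let $\widehat\omega$ minimize $\|\widehat r_1-r_{\widehat\omega}\|$. By (12),

$$c''a^2\,\mathrm{Ham}(\widehat\omega,\omega)/M\le\|r_{\widehat\omega}-r_\omega\|^2\le4\|\widehat r_1-r_\omega\|^2 .$$

Taking expectations proves the claim. ∎

**Reverse regression.** Let $\varepsilon=1$ and $\phi=\mathrm{id}$. Choose $D$ with $|D|\le1/2$ and vanishing moments up to an integer order $A\ge2\beta+2d$. Put $p_C=1+\sum\omega_zD_z$, summing over $z$ with $tz_1\ge3/4$. The conditions on $F$ in Lemma 4 hold with

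$$F_\omega(x)=x_1-\tfrac12+\sum\omega_z(tz_1-\tfrac12)D_z(x).$$

Round each coordinate of $C$ randomly to $0$ or $1$, preserving its mean and independently of everything else. The rounded vector $C^\flat$ has the same regression on $E$, so the law of $(C^\flat,E)$ lies in $\mathcal P^{\rm rev}$. Its density at $(x,y)$ is $\int w_x(c)p_C(c)g(y-c)\,dc$, where $w_x(c)=\prod_jc_j^{x_j}(1-c_j)^{1-x_j}$.

Changing $\omega_z$ changes this density by

$$(w_xD_z\mathbf 1_\Omega)*g_0+\gamma\,(w_xD_z\mathbf 1_\Omega)*(\chi\rho).$$

The first term has bounded support and is $O(t^A)$ by Taylor's formula. The Fourier transform of $\chi\rho$ is uniformly $O(a)$, so the second term has squared $L^2$ norm $O(a^2t^d)$. It is supported in $[-3,4]^d$, where the density is bounded below.

One bit therefore changes the law of the sample by $O(nt^{2\beta+2d})$ in $\mathsf H^2$. For a suitable $t\asymp n^{-1/(2\beta+2d)}$, Assouad's lemma and Lemma 4 give

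$$\mathcal R^{\rm rev}_{C|E}\ge c\,t^{2\beta+d}\asymp n^{-\frac12-\frac\beta{2(d+\beta)}}. \tag{13}$$

### 3.5 Limits of anticausal regression

In the full model, the learner can look for the bits in the graph of $\phi$. We prevent this by displacing them randomly at many scales, while keeping $\phi$ a diffeomorphism.

**Parameters.** By (11), we may assume $\mu=\frac12-\beta\kappa>0$. Fix $0<\eta<1/(2d)$. We will have

$$M\asymp n^\mu,\qquad t\asymp n^{-\kappa-\eta},\qquad\varepsilon\asymp tM^{1/d}.$$

Then $t^{-d}\le n^2$. The inequality $\kappa\ge\kappa_2$ gives $\varepsilon=O(n^{-1/(d+2)-\eta})$. Using also $\kappa\ge\kappa_1$ and the definition of $\mu$, we find $\nu=\nu(d,\beta,\eta)>0$ such that

$$\varepsilon^2(n\varepsilon^d+\log n)\le n^{-\nu},\qquad t^{2\beta}(nt^d+\log n)\le n^{-\nu},\qquad nt^{2\beta}\le n^{-\nu}M^2. \tag{14}$$

Set $J=\lceil3/\nu\rceil$, $L=2J^2$ and $L'=2^dL+1$, and let $q\ge4$ be a large even constant. Implied constants may depend on these numbers from now on. Choose $1/\varepsilon\asymp n^{\kappa+\eta-\mu/d}$ even, and put

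$$B=\lceil n^{\mu/(dL)}\rceil,\qquad M=B^{dL},\qquad t_\ell=\varepsilon(qB)^{-\ell},\qquad t=t_L .$$

These choices imply $B^{d(J+1)}=O(n^{\nu/2})$.

**A random mechanism.** The cause is uniform. The *cells* of level $\ell$ are the grid cubes of side $t_\ell$ in $\Omega$. Cells of level $0$ are *roots*, and cells of level $L$ are *leaves*.

Each cell $v$ of level $\ell<L$ receives an independent uniform *shift* $s_v\in G=\{0,\dots,B-1\}^d$. It also has a bump $\lambda_v$, a rescaled copy of a fixed smooth function. This bump equals $1$ on $v$ and vanishes at distance $t_\ell/4$ or more from $v$. At each point, at most $2^d$ bumps of a given level are nonzero.

The *central children* of $v$ are the cells of level $\ell+1$ with lower corners $\mathrm{center}(v)+t_{\ell+1}\alpha$, $\alpha\in G$. On them, $\lambda_v$ is the only nonzero bump of level $\ell$.

A leaf is *active* if its root lies in $\{c_1\ge1/2\}$ and it is reached through central children only. It then has an address $(\alpha_1,\dots,\alpha_L)\in G^L$, ancestors $v_0,\dots,v_{L-1}$, and a *destination*

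$$x=(\alpha_\ell+s_{v_{\ell-1}})_{\ell=1}^L\in\{0,\dots,2B-2\}^{dL}.$$

Index the $M$ uniform bits $\omega$ by $(\mathbb Z/B\mathbb Z)^{dL}$. An active leaf $z$, with lower corner $c_z$, receives the *label* $\sigma_z=\omega(x\bmod B)$, flipped independently with probability $1/4$. Define $\phi=\mathrm{id}+\delta$, where

$$\delta(c)=\sum_{\ell<L}\ \sum_{v\text{ of level }\ell}t_{\ell+1}s_v\lambda_v(c)+\sum_{z\text{ active}}\sigma_z\,t\,\psi\Big(\frac{c-c_z}t\Big). \tag{15}$$

The sum at level $\ell$ has size $O(t_\ell/q)$ and Lipschitz constant $O(1/q)$, with constants depending only on $d$. For large $q$, we have $|\delta|\le\varepsilon/8$, and $\delta$ is $\frac12$-Lipschitz. The model thus belongs to $\mathcal P$, with $\Lambda_0$ independent of $\eta$.

**Lemma 5.** *This model satisfies the conditions on $F$ in Lemma 4.*

**Proof.** Let $1+D$ be the density of the image of Lebesgue measure under $\mathrm{id}+\psi$. Let $F_j$ be the normalized density of $\phi(C)\bmod\varepsilon$ when $C$ is uniform on root $j$. Let $\bar c_j$ be the first coordinate of the center of that root. Then $F_j=O(1)$ and

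$$F=\varepsilon^d\sum_j(\bar c_j-\tfrac12)F_j+O(\varepsilon).$$

Put $F_\omega=\varepsilon^d\sum_j(\bar c_j-\frac12)\mathbb E[F_j\mid\omega]$. Given $\omega$, each $F_j$ is independent of all but $O(1)$ of the others. Hence $\mathbb E\|F-F_\omega\|^2=O(\varepsilon^d+\varepsilon^2)$.

The shifts translate an active leaf rigidly onto a leaf of the same root. The position $z(x)$ of this leaf within the root has base-$qB$ digits $qB/2+x_\ell$, so different destinations give different positions. A label $1$ adds exactly $D_{z(x)}$ to $F_j$.

Let $\varpi(x)$ be the expected number of active leaves with destination $x$ in one root of $\{c_1\ge1/2\}$. Over these roots, $\varepsilon^d\sum(\bar c_j-\frac12)=\frac18$. A label has conditional mean $\frac14+\frac12\omega(x\bmod B)$. Therefore

$$F_\omega-F_{\omega'}=\frac1{16}\sum_x\varpi(x)\,(\omega-\omega')(x\bmod B)\,D_{z(x)}.$$

Each of the $M$ active leaves of a root has a destination that is uniform modulo $B$. So $\varpi$ sums to $1$ over each residue class. A class has at most $2^{dL}$ members, so $\varpi^2$ sums to at least $2^{-dL}$ over it. Finally, $m^d=q^{dL}M$. ∎

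**Lemma 6.** *The mutual information between $\omega$ and the sample is $o(M)$.*

**Proof.** The information is at most $M\log2$. We may therefore condition on variables independent of $\omega$ and discard a set of their values of probability $o(1)$. Condition on the causes $C_1,\dots,C_n$. By Bernstein's inequality, we may assume that every cell of every level $\ell$ contains $O(nt_\ell^d+\log n)$ of them.

*Step 1: Splitting the observations.* Given $\delta$, let $Y_i^0$ have density $g_0(\cdot-\delta(C_i))$. Independently, let $Y_i$ have density

$$8^{-d}\big(1+(\chi\rho)(\cdot-\delta(C_i))\big)\quad\text{on }[-4,4]^d.$$

Report $Y_i^0$ if it falls outside $[-4,4]^d$, and $Y_i$ otherwise. The result has the law of $E_i-C_i$.

Call the shifts and labels *hidden variables*. At most $L'$ terms of (15) can be nonzero at $C_i$, and each involves one hidden variable. Add an independent copy of $V_1$ to each such term and disclose the results separately. The variable $Y_i^0$ can be simulated by summing them and adding the remaining independent noise.

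It is thus enough to bound the information in $Y=(Y_i)$ together with one separate noisy observation $O_\xi$ of each hidden variable $\xi$. The channel $\xi\mapsto O_\xi$ has $\mathsf H^2$-diameter at most $O(\varepsilon^2)$ times the number of causes in the support of its term.

*Step 2: Replacing noise by erasures.* We use the following result [8, eq. (2)]. If a channel $X\mapsto O$ with finitely many inputs has $\mathsf H^2$-diameter $h$, then $\mathsf I(S;O)\le\min(1,h)\,\mathsf I(S;X)$ for every Markov chain $S\to X\to O$.

Apply this to $\omega\to\xi\to O_\xi$, conditionally on all other observations. The right side is the conditional information of a channel that reveals $\xi$ with probability $\min(1,h)$ and reveals nothing otherwise. As in [9], we can therefore replace the $O_\xi$ one at a time by such erasure channels without decreasing the total information.

By (14), the probabilities of revealing sum to $O(n^{-\nu})$ within each root. The probability that some root has more than $J$ revealed variables is $O(n^{2-\nu(J+1)})=o(1)$. Fix a set of revealed variables with at most $J$ in each root, and let $\Xi$ be their values. It remains to bound $\mathsf I(\omega;\Xi)+\mathsf I(\omega;Y\mid\Xi)$.

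*Step 3: The revealed values.* Given $\omega$, the hidden variables of different roots are independent. In one root, condition on the revealed shifts, which are independent of $\omega$. Let $x^1,\dots,x^j$ be the destinations modulo $B$ of the leaves with revealed labels.

The law of $(x^1,\dots,x^j)$ is a product over levels. At level $\ell$, group these leaves by their ancestor $v_{\ell-1}$. Each group receives one common translation, which is uniform unless it has been revealed.

Call a level *special* if some group contains two different digits $\alpha_\ell$ or has a revealed shift. At most $J$ levels are special, since groups split fewer than $j$ times and at most $J-j$ shifts are revealed. At a level that is not special, the law depends only on the grouping. At a special level, it depends on the grouping, on which groups have revealed shifts, and on one vector in $G^j$.

Consequently only $O(B^{dJ^2})$ laws of $(x^1,\dots,x^j)$ can occur, over all roots and all values of the revealed shifts. Under each of them, the law of $(\omega(x^1),\dots,\omega(x^j))$ consists of at most $2^J$ probabilities, all multiples of $M^{-J}$. These numbers determine the law of $\Xi$ given $\omega$. Bounding the information by their entropy gives

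$$\mathsf I(\omega;\Xi)=O(B^{dJ^2}\log M)=O(\sqrt M\log M)=o(M).$$

*Step 4: The oscillating part.* Fix $(\omega,\Xi)$, and let $\delta,\delta'$ be independent draws from the conditional law of (15). Compare the conditional law of $Y$ with the uniform law on $[-4,4]^{dn}$. Since $\mathrm{KL}\le\log(1+\chi^2)$, it suffices to show, uniformly in $(\omega,\Xi)$, that

$$\log\mathbb E\prod_i(1+\Gamma_i)=o(M),\qquad\Gamma_i=8^{-d}\int(\chi\rho)(y-\delta(C_i))\,(\chi\rho)(y-\delta'(C_i))\,dy .$$

The product of the two factors $\rho$ is bounded and $\varepsilon$-periodic. The product of the two factors $\chi$ is nonnegative and uniformly smooth. Replacing the first product by its mean therefore changes the integral by less than every power of $\varepsilon$. By Poisson summation, for $|x-x'|\le\varepsilon/4$ the mean of $\rho(\cdot-x)\rho(\cdot-x')$ is $t^{2\beta}(b*b)((x-x')/t)-a^2$. Hence

$$\Gamma_i\le K_0\,t^{2\beta}\,\mathbf 1\{|\delta(C_i)-\delta'(C_i)|\le t\}+O(1/n) \tag{16}$$

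for a constant $K_0$.

Let $\delta_{<\ell}$ be the sum of the shift terms of levels below $\ell$. Then $|\delta-\delta_{<\ell}|=O(t_\ell)$. For a suitable constant $K_1$, the event in (16) implies $A_{i,L}$, where

$$A_{i,\ell}=\{|\delta_{<k}(C_i)-\delta'_{<k}(C_i)|\le K_1t_k\text{ for all }k\le\ell\}.$$

Let $\mathcal F_\ell$ be generated by the shifts of levels below $\ell$ in both copies.

Given $(\omega,\Xi)$, the roots are still independent. Within a root, the unrevealed shifts have a density proportional to the likelihood of the revealed labels. This likelihood lies in $[4^{-J},1]$ and involves at most $J$ shifts of each level. Two facts follow:

- Given $\mathcal F_\ell$, the shifts of level $\ell$ form independent blocks of size at most $J$.
- Given $\mathcal F_\ell$ and all other shifts of level $\ell$, an unrevealed shift of that level takes each value with probability at most $4^JB^{-d}$.

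Let $v$ be the cell of level $\ell$ containing $C_i$. Since $\lambda_v(C_i)=1$, the event $A_{i,\ell+1}$ confines $s_v$ to $O(1)$ values once the other shifts are fixed. Thus

$$\mathbb P(A_{i,\ell+1}\mid\mathcal F_\ell)\le K_2\,p_{i,\ell}\,\mathbf 1_{A_{i,\ell}},$$

where $K_2\ge1$ is a constant, $p_{i,\ell}=1$ if $s_v$ is revealed, and $p_{i,\ell}=B^{-d}$ otherwise. Define

$$w_{i,L}=K_0t^{2\beta},\qquad w_{i,\ell}=2K_2\,p_{i,\ell}\,w_{i,\ell+1},\qquad S_\ell=\sum_iw_{i,\ell}\mathbf 1_{A_{i,\ell}}.$$

Then $2\,\mathbb E[S_{\ell+1}\mid\mathcal F_\ell]\le S_\ell$. At most $J$ cells containing $C_i$ have revealed shifts, so $w_{i,\ell}=O(B^{dJ}t^{2\beta}(t/t_\ell)^d)$. By (14), the contribution $X_v$ of a cell $v$ of level $\ell$ to $S_{\ell+1}$ satisfies

$$0\le X_v\le O\big(B^{d(J+1)}t^{2\beta}(nt^d+\log n)\big)=o(1).$$

Given $\mathcal F_\ell$, the variable $X_v$ depends only on the shifts of $v$ and its neighbors. The cells can therefore be divided into $K_3=O(1)$ classes, within each of which the $X_v$ are independent. Hölder's inequality and the bound $e^x\le1+2x$ on $[0,1]$ give

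$$\mathbb E[e^{S_{\ell+1}}\mid\mathcal F_\ell]\le\prod_v\mathbb E[e^{K_3X_v}\mid\mathcal F_\ell]^{1/K_3}\le e^{2\mathbb E[S_{\ell+1}\mid\mathcal F_\ell]}\le e^{S_\ell}.$$

Iterating, and using (16) and (14), we conclude that

$$\log\mathbb E\prod_i(1+\Gamma_i)\le S_0+O(1)=O\big(B^{dJ}nt^{2\beta}/M\big)+O(1)=o(M).\qquad∎$$

By Fano's inequality applied bit by bit, an estimator with expected Hamming error below $M/4$ requires information at least $cM$. Lemmas 4 to 6 therefore give, for every small $\eta>0$,

$$\mathcal R_{C|E}\ge c_\eta\,a^2\asymp t^{2\beta}/M\asymp n^{-1/2-\beta\kappa-2\beta\eta}. \tag{17}$$

### 3.6 Comparison of the prediction directions

We can now state the result.

**Theorem 1 (Learning asymmetry).** *Let $d\ge1$, $\beta>0$ and $\Lambda\ge\Lambda_0(d,\beta)$. As $n\to\infty$,*

$$\mathcal R_{E|C}=n^{-\frac2{d+2}+o(1)},\qquad\mathcal R^{\rm rev}_{C|E}=n^{-\frac12-\frac\beta{2(d+\beta)}+o(1)},\qquad\mathcal R_{C|E}=n^{-\min\{1,\ \frac12+\beta\kappa\}+o(1)},$$

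*where*

$$\kappa=\max\Big\{\frac1{d+2\beta},\ \frac{3d+2}{2(d+2)(d+\beta)}\Big\}.$$

*All three upper bounds hold up to a power of $\log n$.*

**Proof.** The first rate follows from Lemma 1(a) and (10), and the second from (6) and (13). The third follows from (9), (11) and (17), since $\eta$ is arbitrary. ∎

**Corollary 1.** *(a) The anticausal problem has a strictly larger exponent than the causal problem if $d\ge2$, or if $d=1$ and $\beta>1/4$. For $d=1$ the exponents agree at $\beta=1/4$, and the causal exponent is larger for $\beta<1/4$.*

*(b) For all $d$ and $\beta$, the ratio $\mathcal R^{\rm rev}_{C|E}/\mathcal R_{C|E}$ grows like a positive power of $n$.*

**Proof.** For $d\ge2$, the causal exponent is at most $1/2$ and the anticausal exponent exceeds $1/2$. For $d=1$, the function $\frac12+\beta\kappa$ is strictly increasing in $\beta$ and equals $2/3$ at $\beta=1/4$. For (b), the reverse exponent is below $1$, and $\kappa\ge\kappa_2>1/(2(d+\beta))$. ∎

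## 4 Evaluation of the Rates

In the scalar setting of [1], the anticausal exponent has three regimes:

$$\frac{4\beta+1}{4\beta+2}\quad(\beta\le\tfrac14),\qquad\frac{8\beta+3}{6\beta+6}\quad(\tfrac14\le\beta\le\tfrac32),\qquad1\quad(\beta\ge\tfrac32).$$

The following exponents are computed from Theorem 1. A larger value means faster learning.

| $d$ | $\beta$ | Causal | Anticausal, by reverse regression | Anticausal, optimal |
|---|---|---|---|---|
| 1 | 1/10 | 2/3 | 6/11 | 7/12 |
| 1 | 1/4 | 2/3 | 3/5 | 2/3 |
| 1 | 1 | 2/3 | 3/4 | 11/12 |
| 2 | 1 | 1/2 | 2/3 | 5/6 |
| 10 | 1 | 1/6 | 6/11 | 41/66 |
| 10 | 6 | 1/6 | 11/16 | 1 |

In the last row, the mechanism can be estimated only with squared error $n^{-1/6}$. This rough estimate is enough to improve the anticausal rate from $n^{-11/16}$ to $n^{-1}$, up to logarithms.

## 5 Related Work

The asymmetry theorems of [1,2] compare population errors for small noise. Theorem 1 concerns the excess error at a fixed noise level, so the two kinds of statement are compatible. The causal direction is known to matter for semi-supervised learning and distribution shift [10,11]. Tamim [12] argues that gradient training converges faster in causal direction, which is a claim about optimization time and not about minimax sample size.

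In linear calibration, the direct fit was proposed by Krutchkoff [3] and identified as a Bayes estimator by Hoadley [13]. Our use of the words "inverse" and "reverse" follows [1]. Okuno and Imaizumi [14] study the estimation of a planar bi-Lipschitz map together with its inverse and obtain the usual Lipschitz rate. Our causal rate is likewise classical [4].

The closest statistical work concerns the density of the response in a regression with independent errors. The idea of recombining signals and residuals is due to that literature, starting from Frees [15] and developed in [16–18]. Schick and Wefelmeyer [18] obtain the parametric rate in the scalar case, for a twice differentiable increasing regression function and a twice differentiable noise density. The range of Theorem 1 with exponent $1$ is in line with their findings. Those papers give sufficient conditions for a parametric rate. Here we find the exact exponent for the backward regression throughout the range where that rate is impossible, in every dimension and for arbitrarily rough noise.

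Several tools come from elsewhere:

- Soft thresholding is analyzed in [19], and dimension-free approximation from summable Fourier coefficients goes back to Barron [20].
- Testing candidates with robust mean estimates is familiar from [21].
- The use of entropy increments in Lemma 3 follows the entropy method for random walks [22].
- Step 2 of Lemma 6 is the information percolation method [9].
- Randomizing at many scales to limit the overlap of two copies is the idea behind unpredictable paths [23], which were used for detection lower bounds in [24].

## 6 Contributions

The theorem bears on three topics raised in [1].

**Inverse vs reverse regression:** For an unchanged cause distribution, the two positions in this debate can be reconciled. Reverse regression aims at the right function, since $r$ and not $\phi^{-1}$ minimizes the squared error. The best route to that function begins with the causal fit. One should invert the fitted probability model, and not merely the fitted curve.

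**Calibration models:** Lemma 2 and (8) convert the quality of a causal fit into a guarantee for anticausal prediction. By (8), any fit in $\Phi$ yields an excess error $\lesssim n^{-1}+\sqrt{\mathcal D/n}$, where $\mathcal D$ measures the dependence between residual and cause. When the exponent is below $1$, knowing the noise law and the cause distribution does not improve it, because both are fixed in Section 3.5.

**Causal inference:** One might try to identify the cause by asking which regression approaches its limiting error faster. Corollary 1 shows that worst-case rates give no general support to the rule that the faster direction is the causal one. For $d\ge2$ they are always ordered the other way.

## 7 Conclusion

We determined the minimax exponents of causal, anticausal and reverse regression in the additive noise model with a bi-Lipschitz mechanism. Writing $\ll$ for a polynomial gap, the outcome is

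$$\mathcal R_{C|E}\ll\mathcal R^{\rm rev}_{C|E}\quad\text{always},\qquad\mathcal R_{C|E}\ll\mathcal R_{E|C}\quad\text{unless }d=1\text{ and }\beta\le\tfrac14 .$$

Some questions remain open. The theorem does not determine the subpolynomial factors, and the loss excludes regions where the effect has very low density. The optimal estimators use $\beta$ and $\Lambda$ and involve exhaustive search. We do not know whether their rates can be attained in polynomial time. Sharp rates for smoother mechanisms, and for causes of higher dimension than their effects, are also left for future work.
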